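\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
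\DeclareMathOperator{\osc}{osc}

\title{A Two-Thirds Law for Maximally Correlated\\ Principal Component Analysis on Convex Bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximally Correlated Principal Component Analysis (MCPCA) transforms each of $p$ variables separately so that $q$ principal components explain as much variance as possible. Feizi and Tse proved that for jointly Gaussian variables it gains nothing over PCA, because the original covariance matrix majorizes every transformed one. Many Gaussian inequalities extend to uniform distributions on convex bodies with the loss of a universal constant. We show that this one does not, and we determine the loss. Over convex bodies in $\RR^p$, the largest ratio between the variances explained by MCPCA and by PCA is of order $\min\{p^{2/3},p/q\}$, for every $q$. Over log-concave distributions of standardized radius at most $R$, where $R\ge p+1$, it is of order $\min\{R^{2/3},p/q\}$. For the lower bound we construct a symmetric convex body with uncorrelated coordinates, of which order $p^{2/3}$ become almost perfectly correlated after a transformation. The matching upper bound is a weak majorization theorem for all square integrable transformations. Its proof uses the slicing and Kannan--Lov\'asz--Simonovits theorems, together with a bound on how sharply the value of one coordinate can localize the others.
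\end{abstract}

\section{Introduction}\label{sec:intro}
Let $X=(X_1,\dots,X_p)^T$ be a \emph{standardized} random vector, meaning that each coordinate has mean zero and variance one, and let $\bK_X$ be its covariance matrix. The variance explained by its first $q$ principal components is the Ky Fan norm
\begin{align}
\|\bK_X\|_{(q)}\triangleq\sum_{r=1}^q\lambda_r(\bK_X).
\end{align}
Let $\cK_X$ be the set of covariance matrices of all standardized vectors $\phi(X)=(\phi_1(X_1),\dots,\phi_p(X_p))^T$, where the $\phi_i$ are Borel functions. Maximally Correlated Principal Component Analysis (MCPCA) \cite{FT} is the optimization
\begin{align}\label{opt:mcpca}
\rho_q^*(X)\triangleq\sup_{\bK\in\cK_X}\|\bK\|_{(q)}.
\end{align}
Continuous functions are dense in $L^2$, so the value is the same if the $\phi_i$ are required to be continuous. We measure the advantage of MCPCA over PCA by the \emph{gain}
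\begin{align}
\Gamma_q(X)\triangleq\frac{\rho_q^*(X)}{\|\bK_X\|_{(q)}}.
\end{align}
Every matrix in $\cK_X$ has trace $p$, and therefore $1\le\Gamma_q(X)\le p/q$.

Feizi and Tse \cite[Theorem 2]{FT} proved that if $X$ is Gaussian, then $\bK_X$ majorizes all of $\cK_X$. Equivalently, $\Gamma_q(X)=1$ for every $q$. Here we ask how far this theorem extends to log-concave distributions, and in particular to uniform distributions on convex bodies. There is a reason to expect a bounded gain. By the Kannan--Lov\'asz--Simonovits (KLS) theorem \cite{BKL}, linear functions are extremal in the Poincar\'e inequality of such a distribution, up to a universal constant. However, the Poincar\'e inequality normalizes a function by its gradient, while optimization \eqref{opt:mcpca} normalizes it by its variance. This difference turns out to be worth a power of the dimension.

Our results are the following.
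\begin{itemize}
\item We construct centrally symmetric convex bodies in $\RR^p$ with $\bK_X=\bI$ and $\Gamma_q(X)\ge c\min\{p^{2/3},p/q\}$.
\item We prove that for every convex body in $\RR^p$, the matrix $Cp^{2/3}\bK_X$ weakly majorizes all of $\cK_X$. Thus the construction is optimal for every $q$, up to a universal constant.
\item For log-concave distributions,
\begin{itemize}
\item[-] we show that the largest gain is of order $\min\{R^{2/3},p/q\}$ when the support has radius at most $R$, where $R\ge p+1$;
\item[-] we show that without a bound on the radius, the trivial inequality $\Gamma_1(X)\le p$ cannot be improved at all.
\end{itemize}
\end{itemize}

\subsection{Prior Work}
The criterion \eqref{opt:mcpca} also appears in psychometrics, as principal component analysis with optimal scaling \cite{YTL,Gifi}. For $p=2$ and $q=1$ it is one plus the maximal correlation, and the Gaussian case is classical \cite{Lancaster}. Reference \cite{FT} treats every $p$ and $q$ by combining Hermite expansions with a majorization theorem of Bapat and Sunder \cite{BS}. Guo and Zhang \cite{GZ} show that linear transformations give the extreme eigenvalues for pairwise Gaussian vectors and for nested sums of independent, identically distributed variables. For the uniform distribution on a sphere, linearizing the entropy inequality of Carlen, Lieb and Loss \cite{CLL} gives $\rho_1^*\le2$. All of these results use the special structure of the distribution. Buja \cite{Buja} shows that optimal transformations can be far from linear even for simple bivariate distributions. We are not aware of an earlier polynomial lower bound, or of a sublinear upper bound, on the gain for general convex bodies.

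Our upper bound uses the slicing theorem of Klartag and Lehec \cite{KL}, which builds on a bound of Guan. It also uses the KLS conjecture \cite{KLS}, recently proved by Bizeul, Klartag and Lehec \cite{BKL} and by Song and Zhang. The KLS theorem controls slowly varying transformations, and most of our work concerns the others. Lemma \ref{lem:knothe} is the proof of Pr\'ekopa's theorem \cite{Prekopa} by Knothe's map \cite{Knothe}, with the remainder term kept. That idea is familiar from stability results for the Brunn--Minkowski inequality \cite{EK}. The greedy selection in Lemma \ref{lem:key} is an elementary substitute for restricted invertibility \cite{BT}.

\subsection{Notation}
Matrices and deterministic vectors are written in bold, and random variables and vectors in plain capitals. The letters $c$ and $C$ denote positive universal constants that may change between occurrences. Eigenvalues $\lambda_r$ are listed in decreasing order, $\odot$ is the Hadamard product, and $\bP_E$ is the orthogonal projection onto a subspace $E$. A positive semidefinite matrix \emph{weakly majorizes} another if each of its Ky Fan norms is at least as large. We write $H$ for differential entropy, $|I|$ for the length of an interval, and $\osc_Q u=\sup_Q u-\inf_Q u$.

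We always use the version of a log-concave density that is positive and continuous on an open convex set and zero elsewhere. Marginal densities are obtained by integration and are again of this form \cite{Prekopa}. Conditional densities are normalized slices. The densities of $X_i$ and $(X_i,X_j)$ are $f_i$ and $f_{ij}$.

\section{Basic Properties of Ky Fan Norms and Log-Concave Densities}
\subsection{Ky Fan Norms}
For a positive semidefinite matrix $\bK$ we have
\begin{align}\label{eq:kyfan}
\|\bK\|_{(q)}=\max\{\Tr(\bW\bK):\ 0\preceq\bW\preceq\bI,\ \Tr(\bW)\le q\},
\end{align}
and the maximum is attained by an orthogonal projection of rank $q$.

Let $\bb_1,\dots,\bb_p$ be the columns of $\bK_X^{1/2}$. They are unit vectors with $\bb_i^T\bb_j=\bK_X(i,j)$ and $\sum_i\bb_i\bb_i^T=\bK_X$. Fix $q$, let $\bP$ be the projection onto the span of $q$ leading eigenvectors of $\bK_X$, and define
\begin{align}
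s\triangleq\frac{\|\bK_X\|_{(q)}}{q}\ge1,\qquad \cB(\theta)\triangleq\{i:\|\bP\bb_i\|\ge\theta/2\}.
\end{align}

\begin{lemma}\label{lem:count}
Let $\bK_X$ be invertible and let $\theta,t,R>0$.
\begin{itemize}
\item[(i)] $|\cB(\theta)|\le4qs/\theta^2$.
\item[(ii)] If $\dim E=r$, at most $4rs/\theta^2$ indices $i\notin\cB(\theta)$ satisfy $\|\bP_E\bb_i\|\ge\theta$.
\item[(iii)] If $\bx^T\bK_X^{-1}\bx\le R^2$, at most $4sR^2/t^2$ indices $i\notin\cB(t/R)$ satisfy $|x_i|\ge t$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (i) follows from $\sum_i\|\bP\bb_i\|^2=qs$. An index counted in part (ii) has $\|\bP_E(\bI-\bP)\bb_i\|\ge\theta/2$. Since $(\bI-\bP)\bK_X(\bI-\bP)\preceq s\bI$, the squares of these norms sum to at most $rs$. For part (iii), write $x_i=\bb_i^T\by$ with $\|\by\|\le R$ and apply part (ii) to the span of $\by$.
\end{proof}

\subsection{Log-Concave Densities}
\begin{definition}
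A standardized vector $X$ with a density has \emph{radius at most $R$} if $X^T\bK_X^{-1}X\le R^2$ almost surely.
\end{definition}

We use four known results. In the first three, $Y$ has a log-concave density $f$ on $\RR^n$ and covariance matrix $\bK_Y$.
\begin{itemize}
\item[(F1)] If $n\le2$, $\EE[Y]=0$ and $\bK_Y=\bI$, then $f\le C$ everywhere, and $f\ge c$ on the ball of radius $1/9$ about the origin \cite[Theorem 5.14]{LV}.
\item[(F2)] (Slicing.) $\sup f\le C^n(\det\bK_Y)^{-1/2}$. Reference \cite{KL} gives this bound for the value of $f$ at the mean, and $\sup f$ is at most $e^n$ times that value \cite{Fradelizi}.
\item[(F3)] (KLS.) $\var(g(Y))\le C\,\EE[\nabla g(Y)^T\bK_Y\nabla g(Y)]$ for every Lipschitz $C^1$ function $g$. This is \cite[Theorem 1.1]{BKL} after a linear change of variables.
\item[(F4)] A standardized vector that is uniform on a convex body in $\RR^p$ has radius at most $p+1$ \cite[Theorem 4.1]{KLS}.
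\end{itemize}

\begin{lemma}\label{lem:lowdim}
Let $f$ be a log-concave density on $\RR^n$ with mean $\mu$, where $n\le2$.
\begin{itemize}
\item[(i)] For every $\bx$, we have $f\ge cf(\bx)$ on the segment from $\mu$ to $\bx$.
\item[(ii)] If $n=1$, then $f(x)\le C/|x-\mu|$, and the entropy of $f$ is at most $C-\log\sup f$.
\item[(iii)] If $n=2$, $\mu=0$, and the covariance eigenvalues lie in $[1/2,3/2]$, then $f(\bx)\le C/\|\bx\|$.
\end{itemize}
\end{lemma}
\begin{proof}
After an affine change of variables we may assume that (F1) applies. Then $f\ge cf(\bx)$ at $\bx$ and on the ball of radius $1/9$, and hence on their convex hull. This proves (i). The convex hull has measure at least $c\|\bx\|$, so $f(\bx)\le C/\|\bx\|$. Finally, for $n=1$ the entropy is at most $\frac12\log(2\pi e)$, and $\sup f\le C$.
\end{proof}

\section{MCPCA for Log-Concave Random Variables}
\subsection{The Largest Gain}
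The following theorem determines the largest gain, up to universal constants, for every number of components. All vectors in it are standardized.

\begin{theorem}\label{thm:main}
Let $1\le q\le p$.
\begin{itemize}
\item[(i)] Over vectors $X$ that are uniform on a convex body in $\RR^p$,
\begin{align}
c\min\{p^{2/3},p/q\}\le\sup_X\Gamma_q(X)\le C\min\{p^{2/3},p/q\}.
\end{align}
\item[(ii)] Let $R\ge p+1$. Over log-concave vectors $X$ in $\RR^p$ of radius at most $R$,
\begin{align}
c\min\{R^{2/3},p/q\}\le\sup_X\Gamma_q(X)\le C\min\{R^{2/3},p/q\}.
\end{align}
\item[(iii)] If $q$ divides $p$, then $\sup_X\Gamma_q(X)=p/q$ over all log-concave vectors $X$ in $\RR^p$.
\end{itemize}
The lower bounds hold even under the restriction $\bK_X=\bI$.
\end{theorem}

For $q=1$, part (i) is a sharp variance inequality for additive functions.

\begin{corollary}
If $X$ is uniform on a convex body in $\RR^p$ and has uncorrelated coordinates, then all square integrable functions $g_1,\dots,g_p$ satisfy
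\begin{align}
\var\Big(\sum_{i=1}^pg_i(X_i)\Big)\le Cp^{2/3}\sum_{i=1}^p\var(g_i(X_i)).
\end{align}
The order $p^{2/3}$ is best possible.
\end{corollary}

We prove the lower bounds of Theorem \ref{thm:main} next, and the upper bounds in Section \ref{sec:upper}.

\subsection{A Convex Body with a Large Gain}
The construction uses double cones of dimension $k$. Adding $m$ further coordinates concentrates the mass near the middle of each cone, so that after standardization the cone is long and thin. We rotate its axis onto the main diagonal of $\RR^k$. The extreme upper tails of the $k$ coordinates then describe almost the same event, namely that the point is close to the tip.

\begin{theorem}\label{thm:example}
For all integers $q,m\ge1$ and $k\ge2$, there is a centrally symmetric convex body in $\RR^{qk+m}$ whose uniform vector $X$ satisfies $\bK_X=\bI$ and
\begin{align}
\rho_q^*(X_1,\dots,X_{qk})\ge qk\Big(1-\frac{48k^{3/2}}{m}\Big).
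\end{align}
\end{theorem}
\begin{proof}
We may assume $m>48k^{3/2}$, since otherwise a cube suffices. Let $(Z,V_1,\dots,V_q,Y)$ be uniform on the convex body in $\RR^q\times(\RR^{k-1})^q\times\RR^m$ defined by
\begin{align}
\|\bz\|_1+\|\by\|_1\le2,\qquad \|\bv_r\|_2\le1-|z_r|,\quad1\le r\le q.
\end{align}
The body is invariant under changing the sign of any coordinate, so the coordinates are centered and uncorrelated. We have $V_r=(1-|Z_r|)U_r$, where $U_r$ is uniform on the unit ball of $\RR^{k-1}$ and independent of $Z$. The density of $Z$ is proportional to
\begin{align}\label{eq:Zdensity}
(2-\|\bz\|_1)_+^m\prod_{r=1}^q(1-|z_r|)_+^{k-1}.
\end{align}

Given the other coordinates of $Z$, the density of $|Z_r|$ is proportional to $(b-z)_+^m(1-z)_+^{k-1}$ for some $b\le2$. This is $e^{-mz/2}$ times a nonincreasing function. Hence $|Z_r|$ is stochastically dominated by an exponential variable of mean $2/m$. Let $\sigma^2$ be the variance of $Z_r$ and let $\omega^2$ be the variance of a coordinate of $V_r$. Then
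\begin{align}
\sigma^2\le\frac8{m^2},\qquad \omega^2=\frac{\EE[(1-|Z_r|)^2]}{k+1}\ge\frac{(1-2/m)^2}{k+1}\ge\frac1{2k}.
\end{align}
Put $\eta=\sigma\sqrt k/\omega$ and $\gamma=\eta\sqrt k$. Then $\eta\le\gamma\le4k^{3/2}/m<1/12$.

Choose an orthogonal $k\times k$ matrix whose rows have the form $(k^{-1/2},\bu_i^T)$. The first $qk$ coordinates of $X$ are
\begin{align}
X_{r,i}=\frac{Z_r}{\sigma\sqrt k}+\frac{\bu_i^TV_r}{\omega},\qquad1\le r\le q,\quad1\le i\le k,
\end{align}
and the remaining ones are the standardized coordinates of $Y$. Thus $X$ is uniform on a symmetric convex body and $\bK_X=\bI$.

Fix $r$ and let $\xi_i=\eta\,\bu_i^TU_r$, so that $|\xi_i|<1/12$ and $\sigma\sqrt kX_{r,i}=Z_r+(1-|Z_r|)\xi_i$. For $0<\epsilon<1/2$,
\begin{align}
\cE_i\triangleq\{\sigma\sqrt kX_{r,i}\ge1-\epsilon\}=\Big\{1-Z_r\le\frac{\epsilon}{1-\xi_i}\Big\}.
\end{align}
By \eqref{eq:Zdensity}, the density of $Z_r$ on $[0,1]$ is $(1-z)^{k-1}$ times a positive continuous function. Hence $\PP(1-Z_r\le d)=(a+o(1))d^k$ as $d\to0$, for some $a>0$. Let $L_i=(1-\xi_i)^{-k}$. Since $U_r$ is independent of $Z_r$,
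\begin{align}\label{eq:overlap}
\PP(\cE_i\cap\cE_j)=(a+o(1))\,\epsilon^k\,\EE[\min\{L_i,L_j\}]\qquad\text{as }\epsilon\to0.
\end{align}

The $2n$-th moment of a coordinate of $U_r$ is $(2n-1)!!/((k+1)(k+3)\cdots(k+2n-1))$. The even moments of $T_i=2k\xi_i$ are therefore at most those of a centered Gaussian variable of variance $4\gamma^2$. Since $|\log L_i|\le|T_i|$, the Cauchy--Schwarz inequality gives
\begin{align}
\EE|L_i-1|\le\EE\big[|T_i|e^{|T_i|}\big]\le2\gamma\sqrt{2e^{8\gamma^2}}\le4\gamma.
\end{align}
Thus $\EE[\min\{L_i,L_j\}]\ge1-8\gamma$ and $\EE[L_i]\le1+4\gamma$. By \eqref{eq:overlap}, the correlation between the indicators of $\cE_i$ and $\cE_j$ tends to a limit that is at least $1-12\gamma$.

Transform each $X_{r,i}$ into its standardized indicator. In \eqref{eq:kyfan}, take $\bW$ to be the projection onto the vectors that are constant on each of the $q$ groups. Letting $\epsilon\to0$ gives $\rho_q^*\ge qk(1-12\gamma)$.
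\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:main}]
Let $R\ge p+1$, $N=\lfloor R\rfloor-1\ge p$, and $k=\lfloor c_0\min\{R^{2/3},p/q\}\rfloor$, where $c_0\le1/2$ is a small universal constant. If $k\le1$, the bound follows from $\Gamma_q\ge1$ for a cube. Otherwise apply Theorem \ref{thm:example} with $m=N-qk\ge N/2\ge R/6$, and keep the first $p$ coordinates. The resulting vector is log-concave, has identity covariance, and has radius at most $N+1\le R$ by (F4). Adding variables cannot decrease $\rho_q^*$, so its gain is at least $k/2$ if $c_0$ is small enough. This proves the lower bound in (ii).

For $R=p+1$ no coordinate is removed, which gives (i). For (iii) with $k=p/q\ge2$, keep the first $qk$ coordinates and let $m\to\infty$. The case $q=p$ is trivial.
\end{proof}

\section{Weak Majorization for Log-Concave Random Variables}\label{sec:upper}
The upper bounds in Theorem \ref{thm:main} follow from (F4), the inequality $\Gamma_q\le p/q$, and the next theorem.

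\begin{theorem}\label{thm:upper}
Let $X$ be a standardized log-concave vector in $\RR^p$ of radius at most $R$, where $R\ge p$. Then $CR^{2/3}\bK_X$ weakly majorizes every $\bK\in\cK_X$.
\end{theorem}

We first outline the proof for $\bK_X=\bI$. Each transformation is split into a part supported on $|x|>\tau$, a part that is smooth at scale $h$, and a remainder. The first part contributes $R^2/\tau^2$ to the top eigenvalue, because few coordinates can be large at once. The second contributes $h^{-2}$ by the KLS theorem. The main step is to bound the contribution of the remainder by $ph+\tau$. All four terms are at most $R^{2/3}$ when $\tau=R^{2/3}$ and $h=\tau/p$.

\subsection{Problem Formulation}\label{sec:setup}
Fix $q$. After replacing $R$ by $8R$, we may assume $\tau\triangleq R^{2/3}\ge4$. We may also assume $\tau<p$, since $\|\bK\|_{(q)}\le p$. We then have
\begin{align}\label{eq:params}
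h\triangleq\tau/p<1,\qquad R^2=\tau^3,\qquad p\le\tau^{3/2},
\end{align}
and we must show that $\|\bK\|_{(q)}\le Cqs\tau$.

Call an index \emph{retained} if it lies outside $\cB(\tau^{-1/2})$. Retained indices also lie outside $\cB(1/2)$. Two retained indices $i$ and $j$ are \emph{partners} if $|\bK_X(i,j)|<1/2$.

Let $i$ be retained. Since $f_i$ is unimodal, each set $\{2^{-\ell-1}<f_i\le2^{-\ell}\}$, $\ell\in\mathbb{Z}$, is a union of at most two intervals. Intersect these with $(-\tau,\tau)$, cut them at the origin, and discard endpoints. We call the resulting nonempty open intervals the \emph{cells} of $i$ of \emph{level} $\ell$. There are at most three cells of each level, and the cells cover almost all of $(-\tau,\tau)\cap\{f_i>0\}$.

For a cell $I$ of level $\ell(I)$, let $x_I$ be its endpoint nearest to the origin, and put
\begin{align}
f_I\triangleq2^{-\ell(I)},\qquad h_I\triangleq\min\{|I|,h\}.
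\end{align}
The density $f_i$ is positive and continuous at $x_I$, so $f_I/2\le f_i(x_I)\le f_I$. The concave function $\log f_i$ varies by at most $\log2$ on $I$. Therefore
\begin{align}\label{eq:slope}
\log f_i((1-\epsilon)x_I)-\log f_i(x_I)\le\epsilon\,\frac{|x_I|}{|I|}\log2,\qquad0\le\epsilon\le1.
\end{align}
For a partner $j$ of $i$, define
\begin{align}
a_{I,j}\triangleq\frac1{f_I}\sup_{x\in I,\ y\in\RR}f_{ij}(x,y).
\end{align}
Up to a factor of two, this is the largest conditional density of $X_j$ given a value of $X_i$ in $I$.

\subsection{A Bound on Conditional Densities}
A value of $X_i$ near the tip of a cone localizes many other coordinates. The following lemma limits the total amount of such localization.

\begin{lemma}\label{lem:key}
There is a universal constant $A$ such that every cell $I$ of a retained index $i$ satisfies
\begin{align}\label{eq:key}
\sum_{j:\ a_{I,j}>A}a_{I,j}\le Cs\Big(1+\frac{|x_I|}{|I|}\Big),
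\end{align}
where $j$ ranges over the partners of $i$.
\end{lemma}

Its proof needs a version of Pr\'ekopa's theorem with a remainder.

\begin{lemma}\label{lem:knothe}
Let $(Y_0,\dots,Y_k)$ have a log-concave density $f$ with bounded support. Let $f_0$ be the density of $Y_0$, and suppose that $f_0(x)$ and $f_0(0)$ are positive. Let $U$ and $V$ have the conditional distributions of $(Y_1,\dots,Y_k)$ given $Y_0=x$ and $Y_0=0$, respectively, and put
\[
d_r=H(V_r\mid V_1,\dots,V_{r-1})-H(U_r\mid U_1,\dots,U_{r-1}).
\]
Then for $0<\epsilon<1$,
\begin{align}\label{eq:knothe}
\sum_{r=1}^k\big[\log(1-\epsilon+\epsilon e^{d_r})-\epsilon d_r\big]\le\log\frac{f_0((1-\epsilon)x)}{f_0(x)^{1-\epsilon}f_0(0)^{\epsilon}}.
\end{align}
\end{lemma}
\begin{proof}
Let $\xi$ be uniform on $(0,1)^k$. Define $S_r(\xi_1,\dots,\xi_r)$ recursively as the $\xi_r$-quantile of $U_r$ given $(U_1,\dots,U_{r-1})=(S_1,\dots,S_{r-1})$. Then $S(\xi)$ has the distribution of $U$. Each $S_r$ is continuously differentiable in $\xi_r$, and $\partial_rS_r$ is the reciprocal of the conditional density. Hence
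\[
\alpha_r\triangleq\EE[\log\partial_rS_r]=H(U_r\mid U_1,\dots,U_{r-1}).
\]
The expectation converges absolutely because log-concave densities have integrable logarithms. Define $T$ from $V$ in the same way, so that $\EE[\log\partial_rT_r]=\alpha_r+d_r$.

Let $N=(1-\epsilon)S+\epsilon T$. Its $r$-th coordinate depends only on $\xi_1,\dots,\xi_r$ and increases in $\xi_r$. Successive one-dimensional substitutions give
\[
f_0((1-\epsilon)x)\ge\EE\Big[f((1-\epsilon)x,N)\prod_{r=1}^k\partial_rN_r\Big].
\]
By Jensen's inequality, the logarithm of the right side is at least $\EE[\log f((1-\epsilon)x,N)]+\sum_r\EE[\log\partial_rN_r]$. Log-concavity bounds the first term from below by
\[
(1-\epsilon)\Big(\log f_0(x)-\sum_r\alpha_r\Big)+\epsilon\Big(\log f_0(0)-\sum_r(\alpha_r+d_r)\Big).
\]
The function $(a,b)\mapsto\log((1-\epsilon)e^a+\epsilon e^b)$ is convex, so $\EE[\log\partial_rN_r]\ge\alpha_r+\log(1-\epsilon+\epsilon e^{d_r})$. Adding these bounds gives \eqref{eq:knothe}.
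\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:key}]
The constant $A$ is chosen at the end, and no constant before that point depends on it. List the indices in the sum \eqref{eq:key} in nonincreasing order of $a_{I,j}$. We may assume that the list is nonempty. Scan it, and select $j$ whenever $\|\bP_E\bb_j\|<1/2$, where $E$ is spanned by $\bb_i$ and the vectors selected so far. The first index is selected because it is a partner of $i$. Let $j_1,\dots,j_k$ be the selected indices, and write $a_r=a_{I,j_r}$ and $a_{k+1}=0$.

Let $n_r$ be the number of indices listed before $j_{r+1}$, where $n_0=0$ and $n_k$ is the length of the list. Their vectors have projections of norm at least $1/2$ on the span of $\bb_i,\bb_{j_1},\dots,\bb_{j_r}$. Lemma \ref{lem:count}(ii) gives $n_r\le16(r+1)s\le32rs$ for $r\ge1$. Hence
\begin{align}\label{eq:greedy}
\sum_{j:\ a_{I,j}>A}a_{I,j}\le\sum_{r=1}^k(n_r-n_{r-1})a_r=\sum_{r=1}^kn_r(a_r-a_{r+1})\le32s\sum_{r=1}^ka_r.
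\end{align}

Apply Lemma \ref{lem:knothe} to $(X_i,X_{j_1},\dots,X_{j_k})$ with $x=x_I$. Divide by $\epsilon$ and let $\epsilon\to0$. Using \eqref{eq:slope} and $f_i(x_I)\le Cf_i(0)$, we obtain
\begin{align}\label{eq:deficit}
\sum_{r=1}^k(e^{d_r}-1-d_r)\le C\Big(1+\frac{|x_I|}{|I|}\Big).
\end{align}

Next we bound the $d_r$ from below. For $1\le n\le k$, the selection rule shows that the covariance matrix of $(X_i,X_{j_1},\dots,X_{j_n})$ has determinant at least $(3/4)^n$. By (F2) and $f_i(0)\ge c$, the density of $(V_1,\dots,V_n)$ is at most $C^n$. Thus $H(V_1,\dots,V_n)\ge-Cn$.

On the other hand, every segment from the origin to a point of $I\times\RR$ meets the line $x=x_I$. By Lemma \ref{lem:lowdim}(i), the density of $U_r$ has supremum at least $ca_r$. Lemma \ref{lem:lowdim}(ii) then gives $H(U_r)\le C-\log a_r$. By subadditivity of entropy, there is a universal $c_1>0$ such that
\begin{align}\label{eq:partial}
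\sum_{r=1}^n\big(d_r-\log(c_1a_r)\big)\ge0,\qquad1\le n\le k.
\end{align}

Convexity gives $e^{d_r}\ge c_1a_r(1+d_r-\log(c_1a_r))$. Since the $a_r$ are nonincreasing, summation by parts and \eqref{eq:partial} yield $\sum_re^{d_r}\ge c_1\sum_ra_r$. Moreover $e^d-1-d\ge e^d/2-1$ for all real $d$. The left side of \eqref{eq:deficit} is therefore at least $\sum_r(c_1a_r/2-1)$. With $A=4/c_1$, this is at least $(c_1/4)\sum_ra_r$. Combining this with \eqref{eq:greedy} proves the lemma.
\end{proof}

\subsection{Correlations of Oscillating Functions}
\begin{definition}
A square integrable function $\phi$ on a bounded interval $I$ is \emph{$\delta$-balanced} if either $|I|\le\delta$, or $I$ is partitioned into finitely many intervals of length at most $\delta$ on each of which $\phi$ has integral zero. We call these intervals \emph{pieces}.
\end{definition}

Integrals and norms in this subsection are with respect to Lebesgue measure. A subinterval $T\subseteq I$ contains at most two incomplete pieces. Thus, in both cases of the definition,
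\begin{align}\label{eq:balanced}
\Big(\int_T\phi\Big)^2\le2\delta\int_T\phi^2.
\end{align}

\begin{lemma}\label{lem:pair}
Let $F:I\times J\to[0,M]$ be log-concave. Let $\phi$ be $\delta$-balanced on $I$, let $\psi$ be $\delta'$-balanced on $J$, and put $G=\iint F(x,y)\phi(x)\psi(y)\,dx\,dy$. Then
\begin{align}
G^2&\le CM^2\delta\delta'\,\|\phi\|^2\|\psi\|^2,\label{eq:pair1}\\
G^2&\le2M\delta\,\|\psi\|^2\iint F(x,y)\phi(x)^2\,dx\,dy.\label{eq:pair2}
\end{align}
\end{lemma}
\begin{proof}
Let $u(y)=\int F(x,y)\phi(x)\,dx$, so that $G=\int u\psi$.

Since $F=\int_0^M\mathbf1\{F>v\}\,dv$, it suffices to prove \eqref{eq:pair1} when $M=1$ and $F$ is the indicator of a convex set $D$. Then $u^2\le2\delta\|\phi\|^2$ by \eqref{eq:balanced}, which settles the case $|J|\le\delta'$. Otherwise we may subtract a constant from $u$ on each piece $Q$ of $J$ without changing $G$. This gives
\begin{align}\label{eq:osc}
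G^2\le\delta'\|\psi\|^2\sum_Q(\osc_Qu)^2.
\end{align}

Let $J'$ be the projection of $D$ on the $y$ axis. The function $u$ vanishes outside the interval $J'$. At most two pieces meet $J'$ without being contained in it, and they contribute at most $16\delta\|\phi\|^2$ to the sum. On $J'$ we have $u=\Phi\circ\beta-\Phi\circ\alpha$, where $\Phi$ is a primitive of $\phi$, and $\alpha(y)\le\beta(y)$ are the endpoints of the section of $D$ at height $y$.

For a piece $Q\subseteq J'$, put $T_Q=(\inf_Q\beta,\sup_Q\beta)$. By \eqref{eq:balanced},
\[
\big(\osc_Q(\Phi\circ\beta)\big)^2\le2\delta\int_{T_Q}\phi^2.
\]
If $x\in T_Q$, then $Q$ meets both $\{\beta>x\}$ and its complement. Since $\beta$ is concave, $\{\beta>x\}$ is an interval, so this happens for at most two pieces. These squared oscillations therefore sum to at most $4\delta\|\phi\|^2$. The same argument applies to the convex function $\alpha$. Now \eqref{eq:osc} gives \eqref{eq:pair1}.

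For \eqref{eq:pair2}, fix $y$. If $|I|\le\delta$, let $\tilde F=F(\cdot,y)$. Otherwise obtain $\tilde F$ from $F(\cdot,y)$ by subtracting its infimum on each piece of $I$. In both cases $0\le\tilde F\le F(\cdot,y)$ and $u(y)=\int\tilde F\phi$. The unimodal function $F(\cdot,y)$ has total variation at most $2M$, so $\int\tilde F\le2M\delta$. Thus $u(y)^2\le2M\delta\int F(x,y)\phi(x)^2\,dx$. Integrating over $y$ and using $G^2\le\|u\|^2\|\psi\|^2$ gives \eqref{eq:pair2}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
Let $\bK$ be the covariance matrix of a standardized vector $\phi(X)$. We write
\[
\phi=\phi^{(0)}+\phi^{(1)}+\phi^{(2)}+\phi^{(3)}
\]
as follows. If $i$ is not retained, then $\phi_i^{(0)}=\phi_i$ and the other three parts vanish. If $i$ is retained, then $\phi_i^{(0)}=0$ and $\phi_i^{(1)}(x)=\phi_i(x)\mathbf1\{|x|>\tau\}$. Divide each of the finitely many cells longer than $h$ into equal pieces of length between $h/2$ and $h$. On such a piece $Q=(b,b+|Q|)$, define
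\begin{align}
\phi_i^{(2)}(x)=2\sin^2\Big(\frac{\pi(x-b)}{|Q|}\Big)\cdot\frac1{|Q|}\int_Q\phi_i,
\end{align}
and set $\phi_i^{(2)}=0$ elsewhere. Let $\phi_i^{(3)}$ be the remainder.

The function $\phi_i^{(2)}$ is $C^1$ and has the same integral as $\phi_i$ on each piece. Hence $\phi_i^{(3)}$ is $h_I$-balanced on every cell $I$. It vanishes almost surely outside the cells. Since $f_i$ varies by a factor of at most two on a cell,
\begin{align}\label{eq:parts}
\EE\big[(\phi_i^{(2)})'(X_i)^2\big]\le Ch^{-2},\qquad\EE\big[\phi_i^{(3)}(X_i)^2\big]\le C.
\end{align}

Let $\bK^{(n)}=\cov(\phi^{(n)}(X))$, so that $\bK\preceq4\sum_{n=0}^3\bK^{(n)}$. Fix an orthogonal projection $\bW=(w_{ij})$ of rank $q$. By \eqref{eq:kyfan}, it suffices to prove
\begin{align}\label{eq:goal}
\Tr(\bW\bK^{(n)})\le Cqs\tau,\qquad0\le n\le3.
\end{align}

\paragraph{Discarded indices and large values.}
By Lemma \ref{lem:count}(i), $\Tr(\bK^{(0)})=|\cB(\tau^{-1/2})|\le4qs\tau$. By Lemma \ref{lem:count}(iii) with $t=\tau$, the vector $\phi^{(1)}(X)$ has at most $4s\tau$ nonzero coordinates. The Cauchy--Schwarz inequality, applied pointwise, gives $\bK^{(1)}\preceq4s\tau\bI$. Thus \eqref{eq:goal} holds for $n=0,1$.

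\paragraph{The smooth part.}
Let $\bD$ be the second moment matrix of the derivatives $(\phi_i^{(2)})'(X_i)$. Applying (F3) to the functions $\sum_iv_i\phi_i^{(2)}(x_i)$ gives $\bK^{(2)}\preceq C\,\bK_X\odot\bD$. By the Schur product theorem and \eqref{eq:parts},
\[
0\preceq\bW\odot\bD\preceq\bI\odot\bD\preceq Ch^{-2}\bI,\qquad\Tr(\bW\odot\bD)\le Ch^{-2}q.
\]
Using \eqref{eq:kyfan} and \eqref{eq:params}, we conclude that
\begin{align}\label{eq:smooth}
\Tr(\bW\bK^{(2)})\le C\Tr\big((\bW\odot\bD)\bK_X\big)\le Ch^{-2}qs\le Cqs\tau.
\end{align}

\paragraph{The remainder.}
Let $\bG$ be the second moment matrix of $\phi^{(3)}(X)$. Since $\bK^{(3)}\preceq\bG$, it suffices to bound $\sum_{i,j}|w_{ij}\bG(i,j)|$. We use the following properties of a projection of rank $q$:
\begin{align}\label{eq:W}
w_{ij}^2\le w_{ii}w_{jj},\qquad\sum_jw_{ij}^2=w_{ii},\qquad\sum_iw_{ii}=q.
\end{align}
In particular $|w_{ij}|\le(w_{ii}+w_{jj})/2$, and indices with $w_{ii}=0$ can be omitted. By Lemma \ref{lem:count}(ii), a retained index $i$ has at most $16s$ retained non-partners, including $i$ itself. These pairs contribute at most $Cqs$.

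For the rest of the proof, $i$ and $j$ are partners, $I$ is a cell of $i$, and $J$ is a cell of $j$. Define
\begin{align*}
u_I^2&=\EE\big[\phi_i^{(3)}(X_i)^2\mathbf1\{X_i\in I\}\big],\qquad
\nu_{IJ}=\frac{h_I}{f_I}\sup_{I\times J}f_{ij}\le h_Ia_{I,j},\\
G_{IJ}&=\EE\big[\phi_i^{(3)}(X_i)\phi_j^{(3)}(X_j)\mathbf1\{X_i\in I,\ X_j\in J\}\big],
\end{align*}
with $u_I\ge0$. Then $\bG(i,j)=\sum_{I,J}G_{IJ}$, and $\sum_Iu_I^2\le C$ for each $i$. By symmetry, we need only consider pairs with level gap $g=\ell(I)-\ell(J)\ge0$. We have $f_I/f_J=2^{-g}$ and $\int_I(\phi_i^{(3)})^2\le2u_I^2/f_I$. The two bounds of Lemma \ref{lem:pair} therefore give
\begin{align}\label{eq:entry}
G_{IJ}^2\le C\,\nu_{IJ}\min\{\nu_{JI},2^{-g}\}\,u_I^2u_J^2.
\end{align}
We will repeatedly use the fact that, once $i$, $j$ and $g$ are fixed, each of the two cells leaves at most three choices for the other.

\paragraph{Pairs with $a_{I,j}\le A$.}
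Here $\nu_{IJ}\le Ah$ and $\nu_{JI}\le Ah2^{-g}$, so $|G_{IJ}|\le Ch2^{-g/2}u_Iu_J$. For fixed $i$ and $j$, these terms sum to at most $Ch$. Since $\sum_{i,j}|w_{ij}|\le pq$, their total contribution is at most $Chpq=Cq\tau$.

\paragraph{Pairs with $a_{I,j}>A$.}
Group these pairs by $g$ and by the power of two $t$ that satisfies $t\le\max\{1,|x_I|\}<2t$. Thus $1\le t\le\tau$. In the next display, all sums run over the pairs $(I,J)$ in one group. By \eqref{eq:entry} and the Cauchy--Schwarz inequality,
\begin{gather}
\sum|w_{ij}G_{IJ}|\le C\sqrt{S_1S_2},\qquad\text{where}\label{eq:CS}\\
S_1=\sum w_{ii}u_I^2\nu_{IJ},\qquad S_2=\sum\frac{w_{ij}^2}{w_{ii}}\,u_J^2\min\{\nu_{JI},2^{-g}\}.\nonumber
\end{gather}
For fixed $I$, Lemma \ref{lem:key} bounds the sum of the $\nu_{IJ}$ by $Csh_I(1+|x_I|/|I|)\le Cst$. Hence
\begin{align}\label{eq:S1}
S_1\le Cqst.
\end{align}
For fixed $J$, the same lemma bounds the sum of the $\nu_{JI}$ by $3Ahp+Cs(1+\tau)\le Cs\tau$. Alternatively, we can bound each minimum in $S_2$ by $2^{-g}$. Together with \eqref{eq:W}, these two estimates give
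\begin{align}\label{eq:S2crude}
S_2\le Cqs\tau\qquad\text{and}\qquad S_2\le Cp2^{-g}.
\end{align}
These bounds would already prove the theorem up to a logarithmic factor. To remove that factor, we show that
\begin{align}\label{eq:S2}
S_2\le Cqs\,\tau^{3/2}t^{-1/2}2^{-g/4}.
\end{align}
We use $\min\{a,b\}\le a^{3/4}b^{1/4}$ and $p\le\tau^{3/2}$. For $t=1$, they give \eqref{eq:S2} directly from \eqref{eq:S2crude}.

Let $t\ge2$, so that $|x|\ge t$ on $I$. Put $\bz^J=\EE[X\mid X_j=x_J]$. By convexity, $(\bz^J)^T\bK_X^{-1}\bz^J\le R^2$. Write $S_2=S_2'+S_2''$, where $S_2'$ contains the pairs with $|z_i^J|\ge t/4$.

To bound $S_2'$, we apply Lemma \ref{lem:count}. The set $\cB(t/(4R))$ has at most $64qs\tau^3/t^2$ elements, and each such $i$ contributes at most $C2^{-g}\sum_jw_{ij}^2/w_{ii}=C2^{-g}$. For each $J$, at most $64s\tau^3/t^2$ other indices $i$ occur in $S_2'$, and each contributes at most $3w_{jj}u_J^22^{-g}$. Therefore
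\[
S_2'\le Cqs\min\{\tau,\ \tau^3t^{-2}2^{-g}\}\le Cqs\,\tau^{3/2}t^{-1/2}2^{-g/4}.
\]

For a pair in $S_2''$, we claim that $f_{ij}(x,y)\le Cf_J/t$ for all $(x,y)\in I\times J$. There are two cases.
\begin{itemize}
\item If $|x_J|\ge|J|$, then $\theta=x_J/y$ lies in $[1/2,1]$, so $|\theta x-z_i^J|\ge t/4$. Apply Lemma \ref{lem:lowdim}(i) to $f_{ij}$, and Lemma \ref{lem:lowdim}(ii) to the conditional density of $X_i$ given $X_j=x_J$. This gives $f_{ij}(x,y)\le Cf_{ij}(\theta x,x_J)\le Cf_j(x_J)/t\le Cf_J/t$.
\item If $|x_J|<|J|$, then \eqref{eq:slope} with $\epsilon=1$ gives $f_J\ge f_j(0)/2\ge c$. Since $i$ and $j$ are partners, Lemma \ref{lem:lowdim}(iii) gives $f_{ij}(x,y)\le C/t\le Cf_J/t$.
\end{itemize}
Thus $\nu_{JI}\le Ch/t$, and $S_2''\le Cqph/t=Cq\tau/t$. Combining this with \eqref{eq:S2crude},
\[
S_2''\le C(q\tau/t)^{3/4}(p2^{-g})^{1/4}\le Cq\,\tau^{9/8}t^{-3/4}2^{-g/4}.
\]
This proves \eqref{eq:S2}.

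By \eqref{eq:CS}, \eqref{eq:S1} and \eqref{eq:S2}, the group $(t,g)$ contributes at most $Cqs\,\tau^{3/4}t^{1/4}2^{-g/8}$. The sum over $g\ge0$ and over powers of two $t\le\tau$ is at most $Cqs\tau$. Hence \eqref{eq:goal} holds for $n=3$, and Theorem \ref{thm:upper} follows.\qed

\begin{remark}
The recent KLS theorem (F3) is used only in \eqref{eq:smooth}. Klartag's earlier result \cite{Klartag} gives (F3) with $C\log p$ in place of $C$, for $p\ge2$. With that result alone, the same proof gives Theorem \ref{thm:upper} for $R\ge p\sqrt{1+\log p}$, and hence a gain of $O(p^{2/3}(\log p)^{1/3})$ on convex bodies. The exponent $2/3$ therefore does not depend on \cite{BKL}.
\end{remark}

\section{Discussion}
The Gaussian majorization theorem of Feizi and Tse extends to convex bodies with a factor of order $p^{2/3}$, and no smaller order is possible. In particular, when the coordinates of a convex body are uncorrelated, at least $cp^{1/3}$ MCPCA components are needed to explain a fixed fraction of the variance. For the bodies of Theorem \ref{thm:example}, order $p^{1/3}$ components do explain a fixed fraction, while PCA needs order $p$. For general log-concave distributions with uncorrelated coordinates, a single MCPCA component can explain almost all of the variance.

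These results concern the population optimization \eqref{opt:mcpca}. The transformations in Theorem \ref{thm:example} are indicators of very rare events, which a sample of moderate size would not reveal. We have not determined the largest gain when the transformations must have bounded fourth moments, or when the radius is much smaller than $p$.

\end{document}
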